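\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sym}{\operatorname{sym}}
\newcommand{\Skew}{\operatorname{skew}}

\begin{document}

\title{The principal basin of Newton's method\\ for Oja's vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $A$ be symmetric positive definite, of order $n$, with simple eigenvalues. Every unit eigenvector of $A$ attracts Newton's method for Oja's vector field $Ax-xx^TAx$. We show that the unmodified method nevertheless favors the top of the spectrum. If $x^TAx$ exceeds the largest eigenvalue and $x$ is within $60^\circ$ of the principal eigenvector in the $A$-inner product, the method converges to that eigenvector, whatever the spectral gap. This angle is optimal. If the eigenvalues are independent and uniform on $(0,1)$ and the initial iterate is standard Gaussian, the method converges to the principal eigenvector with a probability that stays bounded below as $n\to\infty$. Moreover, with probability $1-\eta$, its iterates align with the span of $K$ leading eigenvectors, where $K$ does not depend on $n$. Both facts extend to eigenvalue densities that behave like $(1-\lambda)^{\kappa-1}$ at their upper edge, $0<\kappa<3$, if the Gaussian vector is first multiplied by $e^{TA}$ with $T$ large but independent of $n$. For the geometric Newton method with several columns, we prove a finite-time counterpart.
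\end{abstract}

\section{Introduction}
\label{sec:intro}

Throughout, $A$ is a real symmetric matrix with eigenvalues $\lambda_1>\dots>\lambda_n>0$ and orthonormal eigenvectors $v_1,\dots,v_n$. Oja's vector field~\cite{Oja82,Oja89} on $\mathbb R^{n\times p}$ is
\[
F(X)=AX-XX^TAX .
\]
Its flow carries almost every initial matrix to an orthonormal basis of the principal subspace $\operatorname{span}(v_1,\dots,v_p)$~\cite{YHM94}, but it does so slowly when $\lambda_p-\lambda_{p+1}$ is small. With the aim of accelerating this computation, Absil, Ishteva, De Lathauwer and Van Huffel~\cite{AIDV09} constructed a geometric Newton method for $F$. They proved that it converges locally quadratically to each of the $\binom np$ invariant subspaces of dimension $p$.

This local theory does not distinguish the principal subspace from the others, so the main virtue of the flow appears to be lost. However, in the experiment of~\cite[\S5]{AIDV09}, with $n=6$, $p=3$, uniformly distributed eigenvalues and Gaussian initial iterates, the principal subspace was the most frequent limit. One would like to know what causes this preference, and whether it survives in high dimension, where the gap closes and a random vector is almost orthogonal to $v_1$.

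Earlier work on Newton methods for eigenvectors does not answer these questions. The connection between such methods and inverse iteration is classical~\cite{TDS18}. The Rayleigh quotient iteration converges to some eigenvector from almost every start~\cite{BS89,Par98}, but the conditions that guarantee a prescribed limit involve the gap~\cite{Not03,ASVM04}. This is unavoidable, since its shift lies below $\lambda_1$ and may coincide with $\lambda_2$. Newton's method has also been applied to unconstrained variational principles for eigenvalues~\cite{Auc89,MT04,Kim16}. In particular, Kim~\cite{Kim16} proves, for a related iteration with a norm-based shift, convergence to some eigenvector under the assumption that the norms of the iterates converge. Methods that are known to keep a shift above $\lambda_1$ rely on entrywise nonnegativity~\cite{Nod71}, on the characteristic polynomial~\cite{LV15}, or on a shift rule designed for the purpose~\cite{GH15}.

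In this paper, we show that for $p=1$ Newton's method for $F$ has a selection mechanism of its own, without damping or safeguards. The method is an inverse iteration with shift $x^TAx$, and this shift obeys a \emph{barrier principle} (Theorem~\ref{th:barrier}). In its simplest case the principle reads as follows. If a single Newton step cannot take the shift from above $\lambda_1$ down to $\lambda_1$ or below, from any direction on the trajectory of Oja's flow through $x_0$, then no number of Newton steps from $x_0$ can. A first consequence is that the basin of $\pm v_1$ contains every $x$ with
\begin{equation}\label{eq:cone}
\lambda_1<x^TAx\le4\lambda_1(v_1^Tx)^2 .
\end{equation}
The constant $4$ is optimal (Theorem~\ref{th:cone}). In this region the worst-case number of iterations grows like $g^{-1/3}$, up to a logarithm, where $g$ is the relative gap (Theorem~\ref{th:count}).

Our main result, Theorem~\ref{th:random}, concerns random initial iterates, again for $p=1$. Let the eigenvalues be independent and uniform on $(0,1)$. Then the Gaussian measure of the basin of $\pm v_1$ does not vanish as $n\to\infty$, although $n-1$ other eigendirections compete for the iterates. With probability close to one, all but a bounded number of these competitors are excluded. The same holds for eigenvalue densities with edge exponent $\kappa<3$, provided that the initial direction is first moved along Oja's flow for a time independent of $n$. At that moment its squared cosine with $v_1$ is still of order $1/n$, and the flow would need a time of order $n^{1/\kappa}$ to separate $v_1$ from $v_2$.

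For $p\ge2$ we prove less. In the same random models, with a suitably scaled start, the method of~\cite{AIDV09} brings all $p$ Ritz values within $\varepsilon$ of the top of the spectrum in a number of steps independent of $n$ (Theorem~\ref{th:block}). We do not identify its limit. All results assume exact arithmetic.

\section{Newton's method as a shifted inverse iteration}
\label{sec:newton}

Until Section~\ref{sec:block} we take $p=1$, in which case the geometric and the plain Newton methods coincide. Put $y=A^{1/2}x$ and $\rho=y^Ty=x^TAx$. Then $A^{1/2}F(x)=-(\rho I-A)y$. Newton's method is invariant under linear changes of variables and of equations, so the next iterate solves
\begin{equation}\label{eq:newton}
(\rho I-A+2yy^T)\,y_+=2\rho y .
\end{equation}
If this matrix is invertible and $\rho$ is not an eigenvalue of $A$, then
\begin{equation}\label{eq:inverse}
y_+=\frac{2\rho\,(\rho I-A)^{-1}y}{1+2y^T(\rho I-A)^{-1}y}.
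\end{equation}
We call $\rho$ the \emph{shift}, and we call $x_0$ \emph{regular} if these two conditions hold at every step.

The \emph{spectral measure} of $x$ is the probability measure $\nu=\rho^{-1}\sum_i(v_i^Ty)^2\delta_{\lambda_i}$. For a nonzero finite positive measure $m$, write $m(f)=\int f\,dm$ and $\av f=m(f)/m(1)$, and define
\[
u(\lambda)=\frac{\rho}{\rho-\lambda},\qquad
\Phi(\rho,m)=\frac{4\rho\av{u^2}}{(1+2\av u)^2}.
\]
Equation~\eqref{eq:inverse} gives the recursion
\begin{equation}\label{eq:rec}
\rho_{j+1}=\Phi(\rho_j,\nu_j),\qquad \nu_{j+1}\propto(\rho_j-\lambda)^{-2}\nu_j ,
\end{equation}
which we also use for measures that are not discrete. If $m$ is supported in $(0,\rho)$, then $u\ge1$ and hence $\Phi(\rho,m)\ge4\rho/9$.

For a point mass, $\Phi(\rho,\delta_\lambda)$ equals $\phi_\lambda(\rho):=4\rho^3/(3\rho-\lambda)^2$. We have $\phi_\lambda(\lambda)=\lambda$, and $\phi_\lambda'(\rho)=12\rho^2(\rho-\lambda)/(3\rho-\lambda)^3$ lies in $(0,4/9]$ for $\rho>\lambda$. Therefore
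\begin{equation}\label{eq:scalar}
0<\phi_\lambda(\rho)-\lambda\le\tfrac49(\rho-\lambda)\qquad(\rho>\lambda).
\end{equation}
In particular $2v_1$ is regular. Regularity is the nonvanishing of countably many rational functions of $x_0$, so almost every $x_0$ is regular.

We next express $\Phi$ through two moments of the \emph{updated} measure. Let $m$ be supported in $(0,1]$ and let $\rho=1+d>1$. Let $h$ and $s$ be the mean and the standard deviation of $1-\lambda$ under the normalization of $u^2m$, and set
\begin{equation}\label{eq:notation}
\tau=d/\rho,\qquad b=d+h,\qquad q=s^2/b^2 .
\end{equation}
Under the updated measure, $\rho-\lambda=\rho/u$ has mean $b$ and second moment $R^2=b^2(1+q)$. Hence the averages for $m$ are $\av{u^2}=\rho^2/R^2$ and $\av u=\rho b/R^2$, and
\begin{equation}\label{eq:moments}
\Phi(\rho,m)=\frac{4\rho^3R^2}{(R^2+2\rho b)^2}.
\end{equation}
The consequences that we need are collected in the next proposition.

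\begin{prpstn}[one Newton step]\label{pr:step}
Let $E(q)=\big(\sqrt{1+q}-1\big)\big(1/\sqrt{1+q}-b/(2\rho)\big)$. Then $E$ is increasing on $[0,q]$, and $\Phi=\Phi(\rho,m)$ satisfies
\begin{gather}
\Phi^{-1/2}=\big(1-\tfrac34\tau^2-\tfrac14\tau^3\big)^{1/2}+\tfrac12\rho^{-3/2}h-\rho^{-1/2}E(q),\label{eq:exact}\\
\Phi-1\le\tfrac49d+q\rho .\label{eq:upper}
\end{gather}
As $d,h,q\to0$,
\begin{equation}\label{eq:expansion}
\Phi-1=\tfrac34d^2+q-h+o(d^2+q+h).
\end{equation}
\end{prpstn}

\begin{proof}
By~\eqref{eq:moments}, $\rho^{1/2}\Phi^{-1/2}=R/(2\rho)+b/R=1+b/(2\rho)-E(q)$. Since $\rho^{-1}=1-\tau$, this is~\eqref{eq:exact}, and~\eqref{eq:expansion} follows. The derivative of $E$ with respect to $\sqrt{1+q}$ is $(1+q)^{-1}-b/(2\rho)$. It is positive because $0<\rho-\lambda\le\rho$ gives $R^2\le\rho b$. Finally, $R\ge b\ge d$ gives $\Phi\le(1+q)\phi_1(\rho)$, and~\eqref{eq:upper} follows from~\eqref{eq:scalar}.
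\end{proof}

Formula~\eqref{eq:expansion} explains the role of the number $3$ below. When $h\ll d$, the two positive terms are about $\frac34d^2$ and $s^2/d^2$. Their sum is at least $\sqrt3\,s$ for every $d$, and this is to be compared with $h$.

\section{Barriers for the shift}
\label{sec:barrier}

The \emph{tilts} of a measure $m$ are the measures $m^t=e^{t\lambda}m$, $t\ge0$. The solution of Oja's flow at time $t$ is a positive multiple of $e^{tA}x_0$. Thus the tilts of $\nu_0$ are, up to normalization, the spectral measures along the flow.

Let $\ell>0$. A nonzero measure $m$ on $(0,\ell]$ is \emph{safe at $\ell$} if $\Phi(\rho,m)>\ell$ for all $\rho>\ell$. When we say that such a measure satisfies an inequality in $h$ and $s$, these letters denote the mean and the standard deviation of $z=\ell-\lambda$ under $m/m(1)$. We call $\ell$ a \emph{barrier} for $\nu$ if $\nu$ is supported in $(0,5\ell]$, its restriction to $(0,\ell]$ is nonzero, and all tilts of this restriction are safe at $\ell$.

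The link between the flow and the iteration is the following lemma. A \emph{mixture} is a nonzero finite measure of the form $\int m_\alpha\,d\pi(\alpha)$, with $\pi$ a positive measure. Finite sums are included.

\begin{lmm}[mixtures]\label{lm:mix}
(a) Let $f_1,f_2$ be bounded functions. The inequality $m(f_1)<\big(m(1)\,m(f_2^2)\big)^{1/2}$ is preserved by mixtures, and so is its non-strict version. In particular, mixtures preserve safety at $\ell$ and the inequality $h^2\le\kappa s^2$, for any $\kappa>0$. They also preserve upper bounds on $h$.

(b) If $m$ is supported in $(0,\ell]$ and $\rho_0,\dots,\rho_{j-1}>\ell$, then $\prod_{i<j}(\rho_i-\lambda)^{-2}m$ is a mixture of tilts of $m$.
\end{lmm}

\begin{proof}
For (a), integrate the inequality with respect to $\pi$ and apply the Cauchy--Schwarz inequality. For $m$ on $(0,\ell]$ and $\rho>\ell$, the condition $\Phi(\rho,m)>\ell$ reads
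\begin{equation}\label{eq:safe}
m(1+2u)<2\big((\rho/\ell)\,m(1)\,m(u^2)\big)^{1/2}.
\end{equation}
The condition $h^2\le\kappa s^2$ reads $m(z)\le\big(\frac{\kappa}{\kappa+1}m(1)m(z^2)\big)^{1/2}$, and a bound on $h$ is linear in $m$. For (b), multiply the identities $(\rho_i-\lambda)^{-2}=\int_0^\infty te^{-t\rho_i}e^{t\lambda}\,dt$.
\end{proof}

\begin{thrm}[barrier principle]\label{th:barrier}
If $\ell$ is a barrier for $\nu_0$ and $\rho_0>\ell$, then $\rho_j>\ell$ for as long as the recursion~\eqref{eq:rec} is defined. It is defined for all $j$ if $\nu_0$ has no mass above $\ell$.
\end{thrm}

\begin{proof}
Suppose that $\rho_0,\dots,\rho_j>\ell$, and put $\rho=\rho_j$. By Lemma~\ref{lm:mix}, the restriction of $\nu_j$ to $(0,\ell]$ satisfies~\eqref{eq:safe}. A point mass at $\lambda\in(\ell,\rho)$ satisfies~\eqref{eq:safe} by~\eqref{eq:scalar}. So does a point mass at $\lambda\in(\rho,5\ell]$, since there $u\le-1/4$ and $1+2u\le\frac12\le2|u|$. Hence $\nu_j$ satisfies~\eqref{eq:safe}.

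If $1+2\nu_j(u)>0$, this says that $\rho_{j+1}>\ell$. If $1+2\nu_j(u)<0$, then $(1+2\nu_j(u))^2<4\nu_j(u)^2\le4\nu_j(u^2)$, so that $\rho_{j+1}>\rho>\ell$. When there is no mass above $\ell$, the function $u$ is positive and bounded on the support of $\nu_j$, and every step is defined.
\end{proof}

A barrier eliminates the eigenvectors that lie below it.

\begin{crllr}\label{co:limit}
Suppose that $\lambda_k$ is a barrier for $\nu_0$, that $v_k^Tx_0\ne0$, and that $\rho_0>\lambda_k$.

(a) If $x_0$ is regular, the angle between $x_j$ and $\operatorname{span}(v_1,\dots,v_k)$ tends to zero.

(b) If $k=1$, then $x_0$ is regular and $x_j$ converges quadratically to $v_1$ or to $-v_1$.
\end{crllr}

\begin{proof}
If $\rho_j\ge6\lambda_1$, then $1\le u\le6/5$ and $\rho_{j+1}\le0.64\rho_j$. Hence $\rho_j<6\lambda_1$ infinitely often. For $i>k$, step $j$ multiplies $v_i^Tx/v_k^Tx$ by $(\rho_j-\lambda_k)/(\rho_j-\lambda_i)$. By Theorem~\ref{th:barrier} this factor lies in $(0,1)$, and infinitely often it is at most $1-(\lambda_k-\lambda_i)/(6\lambda_1)$. This proves (a).

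For $k=1$, regularity follows from $\rho_j>\lambda_1$. Scale $A$ so that $\lambda_1=1$. The weights $w_j=\nu_j(\{1\})$ are nondecreasing and tend to $1$. From $\nu_j(u^2)\le u(1)^2$ and $1+2\nu_j(u)\ge w_j(1+2u(1))$ we obtain
\begin{equation}\label{eq:weight}
\rho_{j+1}\le w_j^{-2}\phi_1(\rho_j)\le w_j^{-2}\big(1+\tfrac49(\rho_j-1)\big).
\end{equation}
Thus $\rho_j\to1$. By~\eqref{eq:inverse} the sign of $v_1^Ty_j$ is constant, so $x_j$ tends to $v_1$ or to $-v_1$. The Jacobian $I-A+2v_1v_1^T$ at the limit is invertible, so the convergence is quadratic.
\end{proof}

We now give two ways of recognizing a barrier.

\begin{prpstn}\label{pr:safe}
Let $m$ be a nonzero finite measure on $(0,\ell]$.

(a) If $m(\{\ell\})\ge m(1)/4$, then all tilts of $m$ are safe at $\ell$ and satisfy $h^2\le3s^2$.

(b) For each $\kappa\in[1,3)$ there is an $\bar h(\kappa)>0$, independent of $m$ and $\ell$, with the following property. If all tilts of $m$ satisfy $h\le\bar h(\kappa)\ell$ and $h^2\le\kappa s^2$, then they are all safe at $\ell$.
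\end{prpstn}

\begin{proof}
We may take $\ell=1$.

(a) Tilting does not decrease the relative weight $w$ of the point $1$, so it suffices to treat $m$ itself. We have $h^2\le(1-w)(h^2+s^2)$, that is,
\begin{equation}\label{eq:atom}
h^2\le\frac{1-w}{w}\,s^2\le3s^2 .
\end{equation}
Note that $u(1)=1/\tau$. Split $1+2\av u$ into $1+2w/\tau$ and the contribution of $(0,1)$. The Cauchy--Schwarz inequality gives
\[
(1+2\av u)^2\le4\av{u^2}\Big(\frac{(\tau+2w)^2}{4w}+1-w\Big)\le4\av{u^2}(1+\tau+\tau^2).
\]
Hence $\Phi\ge\rho/(1+\tau+\tau^2)=1/(1-\tau^3)>1$.

(b) Fix a tilt $m^t$ and $\rho>1$, and use the notation~\eqref{eq:notation} for the updated measure $u^2m^t$. By Lemma~\ref{lm:mix}, this measure satisfies $h\le\bar h(\kappa)$ and $h^2\le\kappa s^2$. Put $q_0=h^2/(\kappa b^2)\le\min(q,1)$. By Proposition~\ref{pr:step},
\[
\Phi^{-1/2}<1+\tfrac12h-\big(\tfrac38\tau^2+\rho^{-1/2}E(q_0)\big),\qquad E(q_0)\ge0 .
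\]
It suffices to show that the bracket is at least $h/2$ when $h$ is small, uniformly in $\rho$. This is clear if $\tau^2\ge4h/3$. Otherwise, as $h\to0$, we have $\rho\to1$, $b\to0$ and $E(q_0)\sim1-(1+q_0)^{-1/2}$. If $\tau\le h^{3/4}$, then $q_0$ and $E(q_0)$ are at least a constant times $\sqrt h$, which is enough. If $\tau>h^{3/4}$, then $b\sim\tau$ and $q_0\to0$, so the bracket equals
\[
(1+o(1))\Big(\frac{3\tau^2}8+\frac{h^2}{2\kappa\tau^2}\Big)\ge(1+o(1))\sqrt{\frac3\kappa}\;\frac h2>\frac h2 .\qedhere
\]
\end{proof}

\begin{thrm}[a basin that does not depend on the gap]\label{th:cone}
If $x_0$ satisfies~\eqref{eq:cone}, then Newton's method is well defined and converges quadratically to $v_1$ or to $-v_1$. For every $w<1/4$ there are a $3\times3$ matrix $A$ and a nonempty open set of initial iterates, with $\rho_0>\lambda_1$ and $\nu_0(\{\lambda_1\})>w$, from which the method converges to $v_2$.
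\end{thrm}

\begin{proof}
Condition~\eqref{eq:cone} says that $\rho_0>\lambda_1$ and $\nu_0(\{\lambda_1\})\ge1/4$. The first claim thus follows from Proposition~\ref{pr:safe}(a) and Corollary~\ref{co:limit}(b).

For the second, fix $w'\in(\max(w,0),1/4)$ and take $A=\operatorname{diag}(1,\lambda_2,1-g)$. We prescribe the weights $(w',\omega,1-w'-\omega)$ of $\nu_1$. For $d>0$, let $x_0$ be the nonnegative vector with $\rho_0=1+d$ and $\nu_0\propto(\rho_0-\lambda)^2\nu_1$. For $\omega=0$ and $d=d_*:=(\frac43w'(1-w'))^{1/4}\sqrt g$, formula~\eqref{eq:expansion} gives
\[
\rho_1=1+\big(\sqrt{3w'(1-w')}-(1-w')\big)g+o(g)\qquad(g\to0).
\]
Fix $g$ so small that $\rho_1<1$ and $w'(1+g/d_*)^{-2}>w$. The latter ensures that $\nu_0(\{1\})>w$ whenever $d\ge d_*$. Choose $\lambda_2$ strictly between $\max(\rho_1,1-g)$ and $1$. For small $\omega>0$ we still have $\rho_1<\lambda_2$ at $d=d_*$, while $\rho_1\to\infty$ as $d\to\infty$. Hence $\rho_1=\lambda_2$ for some $d>d_*$.

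Since $v_2^Ty_1>0$, the matrix in~\eqref{eq:newton} is invertible at $y_1$, and $y_2=\lambda_2v_2/(v_2^Ty_1)$. Thus $\rho_2=\lambda_2/\omega$. The later iterates stay on this ray and $\rho_{j+1}=\phi_{\lambda_2}(\rho_j)$ decreases to $\lambda_2$. Their Jacobians are invertible unless some $\rho_j$ equals $1$, which excludes only countably many $\omega$. So $x_j\to v_2$. The basin of the nondegenerate zero $v_2$ is open, which completes the proof.
\end{proof}

In this example $\nu_0$ is not safe at $1$, although by~\eqref{eq:atom} its tilts satisfy $h\le g$ and $h^2\le\frac{1-w}ws^2$ (for $w>0$). Proposition~\ref{pr:safe}(b) is therefore false for every $\kappa>3$.

\section{Number of iterations}
\label{sec:count}

The shift need not decrease monotonically: by~\eqref{eq:expansion}, it is thrown back whenever it approaches the barrier too early. We show that each such event improves the direction of the iterate. In this section $c$ and $C$ are positive absolute constants.

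\begin{lmm}\label{lm:count}
Let $g\in[0,1)$ and let $\nu_0$ be a probability measure on $(0,1]$ with no mass in $(1-g,1)$. Suppose that its tilts are safe at $1$ and satisfy $h^2\le3s^2$, and that $\rho_0>1$. For $0<\varepsilon\le\frac12$, we have $h_j:=\nu_j(1-\lambda)\le\varepsilon$ as soon as
\[
j\ge C\big(\log\rho_0+\log^2(1/\varepsilon)+(\varepsilon+g)^{-1/3}\log(1/\varepsilon)\big).
\]
\end{lmm}

\begin{proof}
By Theorem~\ref{th:barrier}, $d_j=\rho_j-1>0$. Use the notation~\eqref{eq:notation} for step $j$, so that $d=d_j$ and $h=h_{j+1}$. With $z=1-\lambda$ we have $\nu_j\propto(d+z)^2\nu_{j+1}$, and therefore
\begin{equation}\label{eq:progress}
h_j-h=\frac{\nu_{j+1}\big((z-h)^2(d+z+b)\big)}{b^2+s^2}\ge\frac{bs^2}{b^2+s^2}\ge\tfrac12\min(b,s^2/b).
\end{equation}
In particular $h_j$ is nonincreasing. Lemma~\ref{lm:mix} gives $s^2\ge h^2/3$, and $z^2\ge gz$ gives $s^2\ge gh-h^2$. Using the first bound if $h\ge g/2$ and the second otherwise, we get $s^2\ge h(h+g)/9$.

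Consider the steps with $h>\varepsilon$. Call such a step \emph{idle} if $d\ge2$, or if $h\le d<2$ and $q\le d/18$. Call it \emph{productive} otherwise.

In an idle step, $d>\varepsilon$ and~\eqref{eq:upper} gives $d_{j+1}\le\frac23d$; for $d\ge2$ use $q\le1/(4d^2)$. After a productive step, $d_{j+1}\le1+3/\varepsilon$, because $d<2$ and $q\le s^2/h^2\le1/h$. So an initial run of idle steps has length at most $C\log(\rho_0/\varepsilon)$, and each later run has length at most $C\log(1/\varepsilon)$.

In a productive step there are two cases. If $d<h$, then $s^2/b\ge h/6$. If $d\ge h$, then $q>d/18\ge b/36$, so that $b^3<36s^2$ and $s^2/b\ge cs^{4/3}$. In both cases~\eqref{eq:progress} yields
\[
h_j-h\ge c\min\big(h,(h(h+g))^{2/3}\big).
\]
Hence at most $C(1+\eta^{1/3}(\eta+g)^{-2/3})$ productive steps have $h\in[\eta,2\eta)$. Summing over $\eta=2^i\varepsilon\le1$, we find at most $C(\log(1/\varepsilon)+(\varepsilon+g)^{-1/3})$ productive steps in all.
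\end{proof}

We say that $x$ has \emph{accuracy $\delta$} if $\|A^{1/2}(x\mp v_1)\|\le\delta\sqrt{\lambda_1}$ for one choice of sign.

\begin{thrm}\label{th:count}
Let $g=1-\lambda_2/\lambda_1$. Suppose that $\rho_0>\lambda_1$, that $w_0=\nu_0(\{\lambda_1\})>0$, and that the tilts of $\nu_0$ are safe at $\lambda_1$ and satisfy $h^2\le3s^2$. (This holds under~\eqref{eq:cone}.) For $0<\delta\le\frac14$, the iterate $x_j$ has accuracy $\delta$ as soon as
\[
j\ge C\Big(\log\frac{\rho_0}{\lambda_1w_0}+g^{-1/3}\log\frac2g+\log\log\frac1\delta\Big).
\]
The exponent $1/3$ is optimal: for $A=\operatorname{diag}(1,1-g)$ and small $g$, some $x_0$ with $w_0=\frac12$ and $1<\rho_0<2$ has $\nu_j(\{1\})\le\frac23$ for all $j\le cg^{-1/3}$.
\end{thrm}

\begin{proof}
Take $\lambda_1=1$ and apply Lemma~\ref{lm:count} with $\varepsilon=c_0g^3$, where $c_0$ is a small absolute constant. From then on, $1-w_j\le h_j/g\le c_0g^2$. At all times $\rho_j\le\max(\rho_0,3/w_0^2)$, by~\eqref{eq:weight} and because $d_j$ decreases when $d_j\ge2$. So, by~\eqref{eq:weight}, a further $C\log(\rho_0/(w_0\varepsilon))$ steps give $d_j\le Cc_0g^2$. If $c_0$ is small enough, the error $e_j=\|y_j\mp v_1\|$ is then at most $g/24$.

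The Jacobian in~\eqref{eq:newton} is $12$-Lipschitz on $\|y\|\le2$, and its inverse at $\pm v_1$ has norm $1/g$. The classical local theorem~\cite[Th.~5.2.1]{DS83} gives $e_{j+1}\le12e_j^2/g$ once $e_j\le g/24$. This proves the upper bound.

For the lower bound, let $J=[g^{2/3}/10,\,10g^{2/3}]$. A step with $d_j\in J$ multiplies $w_j/(1-w_j)$ by a factor between $1$ and $(1+10g^{1/3})^2$. Thus $w_{j+1}\in[\frac12,\frac23]$ as long as $d_0,\dots,d_j\in J$ and $j\le cg^{-1/3}$. In such a step $s^2/g^2\in[\frac29,\frac14]$, and~\eqref{eq:expansion} gives $d_{j+1}=(1+o(1))s^2/d_j^2$ as $g\to0$. So $d_{j+1}$ lies above $J$ if $d_j$ is the left endpoint of $J$, and below $J$ if $d_j$ is the right endpoint. By induction and continuity, there are nested intervals of values of $d_0$ such that $d_j$ maps the $j$th interval onto $J$, endpoints to endpoints. Any $d_0$ in the last interval will do.
\end{proof}

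\section{Random initial iterates}
\label{sec:random}

Let $\sigma$ be a probability law on $(0,1)$ with a density that satisfies
\begin{equation}\label{eq:edge}
\frac{d\sigma}{d\lambda}\sim c_\sigma(1-\lambda)^{\kappa-1}\quad(\lambda\uparrow1),\qquad c_\sigma>0,\quad 0<\kappa<3 .
\end{equation}
The uniform law has $\kappa=1$, and a square-root edge has $\kappa=3/2$. Let the eigenvalues of $A$ be $n$ independent samples from $\sigma$, arranged in decreasing order; the eigenvectors are arbitrary. Let $\xi$ be a standard Gaussian vector independent of $A$, and put $\xi_i=v_i^T\xi$.

\begin{thrm}[main result]\label{th:random}
There is a $T_\sigma\ge0$, equal to $0$ for the uniform law, with the following property. Fix $T\ge T_\sigma$ and $\eta\in(0,1)$, and start Newton's method at $x_0=e^{TA}\xi$. There are positive constants $c,C,K$, depending only on $\sigma,T,\eta$, such that for all large $n$:

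(i) With probability at least $1-\eta$, the matrix $A$ is such that the following event has probability at least $c$ with respect to $\xi$. The iterates converge quadratically to $v_1$ or to $-v_1$, and for every $\delta\in(0,\frac14]$ they have accuracy $\delta$ after $C(n^{1/(3\kappa)}\log n+\log\log(1/\delta))$ steps.

(ii) With probability at least $1-\eta$, all iterates are defined, $x_j^TAx_j>\lambda_K$ for all $j$, and the angle between $x_j$ and $\operatorname{span}(v_1,\dots,v_K)$ tends to zero.
\end{thrm}

The initial weight of each eigenvector is of order $1/n$, so Proposition~\ref{pr:safe}(a) does not apply. Instead, the tilts that are spread over many eigenvalues will be controlled by the law of large numbers. The others are carried essentially by a bounded number of eigenvalues, and one large Gaussian coefficient controls all of them. We begin with the estimate that makes $T_\sigma=0$ possible for the uniform law.

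\begin{lmm}\label{lm:uniform}
For every $t\ge0$, the measure $\lambda e^{t\lambda}d\lambda$ on $(0,1]$ is safe at $1$ and satisfies $h^2\le2s^2$.
\end{lmm}

\begin{proof}
In the variable $z=1-\lambda$, the density is convex and decreasing on $[0,1]$ and vanishes at $1$. It is therefore a mixture of the triangular densities $(L-z)_+$, $0<L\le1$. These have $h^2=2s^2$. By Lemma~\ref{lm:mix} it remains to show that each of them is safe.

Let $\rho=1+d$ and $\theta=d/(L+d)$, so that $\tau\le\theta<1$. Put $a=\av{d/(d+z)}$ and $a_2=\av{d^2/(d+z)^2}$. The condition $\Phi>1$ reads
\begin{equation}\label{eq:triangle}
a_2>(1-\tau)(a+\tau/2)^2 .
\end{equation}
Let a dot denote $\theta(1-\theta)\,d/d\theta$, and put $\bar a=1-a$. Direct integration gives
\[
a=\frac{2\theta(\theta-1-\ln\theta)}{(1-\theta)^2},\qquad a_2=\theta(2-a),\qquad \dot a=a-a_2>0,\qquad \dot a_2=2\theta\bar a .
\]
The right-hand side of~\eqref{eq:triangle} increases with $\tau$ up to $\tau=2\bar a/3$, where it attains its maximum $\gamma^3$, with $\gamma=(1+2a)/3$.

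Suppose first that $\theta\ge\frac14$. We show that $\chi=a_2-\gamma^3$ is positive. At $\theta=\frac14$ we have $a=\frac89(\ln4-\frac34)<0.5656$, whence $a_2>0.3586>0.7104^3>\gamma^3$. As $\theta\to1$, we have $(a_2-a^2)/\bar a^2\to\frac12$, so that $\chi=(a_2-a^2)-\frac13\bar a^2+\frac8{27}\bar a^3$ is positive near $1$. Moreover,
\[
\dot\chi=\frac{2\gamma^2\bar a^2\,(28\bar a-9-8\bar a^2)}{27(1+\bar a)}+\Big(\frac{2\bar a}{1+\bar a}+2\gamma^2\Big)\chi .
\]
As $\theta$ increases, the first term changes sign once, from positive to negative. After multiplication by a positive integrating factor, $\chi$ thus first increases and then decreases. It is therefore positive throughout $[\frac14,1)$.

Suppose now that $\theta\le\frac14$. Then $a<0.566$ and $\theta<2\bar a/3$, so it suffices to prove~\eqref{eq:triangle} for $\tau=\theta$. The function $\psi=a_2-(1-\theta)(a+\theta/2)^2$ is positive at $\theta=\frac14$, by the first case. At a zero of $\psi$ in $(0,\frac14)$ we would have
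\[
\dot\psi/\theta=(1-\theta)(a+\tfrac12\theta)(4-a+\tfrac32\theta)-2\le1.944+0.623\,\theta-1.8\,\theta^2-2<0 ,
\]
where we have used that the product is increasing in $a$. This is impossible at the largest such zero, so $\psi>0$ on $(0,\frac14]$.
\end{proof}

The next lemma says that a large coefficient $\xi_k$ usually turns $\lambda_k$ into a barrier. It is essential that the threshold $W$ does not depend on $k$.

\begin{lmm}\label{lm:random}
There is a $t_\sigma\ge0$, equal to $0$ for the uniform law, with the following properties.

(a) For $t\ge t_\sigma$, the measure $\lambda e^{t\lambda}\sigma$ is safe at $1$ and satisfies $h^2\le3s^2$.

(b) For every $\eta>0$ there is a $W>1$ such that, for each fixed $k$ and all large $n$, there is an event $\mathcal E_k$ of probability at least $1-\eta$, determined by $A$ and $(\xi_i)_{i>k}$, on which $\lambda_k\ge\frac12$ and the following holds. If $\xi_k^2\ge W$, then all the measures
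\begin{equation}\label{eq:lower}
\sum_{i\ge k}\lambda_ie^{t\lambda_i}\xi_i^2\,\delta_{\lambda_i},\qquad t\ge t_\sigma,
\end{equation}
are safe at $\lambda_k$ and satisfy $h^2\le3s^2$.
\end{lmm}

\begin{proof}
\emph{Step 1: limit shapes.} Put $\kappa_*=\max(\kappa,1)$ and fix $\kappa'\in(\kappa_*,3)$. For $\ell\le1$ near $1$ and large $t$, let
\[
G(\zeta)=\frac{\sigma[\ell-\zeta/t,\ell]}{\sigma[\ell-1/t,\ell]},\qquad\zeta\ge0 .
\]
Then $G(\zeta)\le C_1(1+\zeta)^3$ with $C_1=C_1(\sigma)$. Indeed, for $\zeta/t$ below a small constant $z_0$, this follows from~\eqref{eq:edge} and
\[
\int_0^\zeta(\alpha+r)^{\kappa-1}dr\le\zeta^{\kappa_*}\int_0^1(\alpha+r)^{\kappa-1}dr\qquad(\zeta\ge1,\ \alpha\ge0).
\]
For larger $\zeta$, use that $\sigma[\ell-z_0,\ell]$ is bounded below. If $t\to\infty$, $\ell\to1$ and $t(1-\ell)\to\alpha\in[0,\infty]$, then $G$ converges pointwise to a function $G_\alpha$ with $G_\alpha(0)=0$ and derivative proportional to $(\alpha+\zeta)^{\kappa-1}$. For $\alpha=\infty$ the derivative is constant.

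Let $f_\alpha$ be the probability density proportional to $e^{-\zeta}G_\alpha'(\zeta)$. Its mean is bounded uniformly in $\alpha$. We claim that its squared mean is at most $\kappa_*$ times its variance, and use a standard sign-change argument (cf.~\cite{KPB61}). Let $f_*$ be the gamma density of shape $\kappa_*$ with the same mean; for $f_*$, equality holds. The function $\log(f_\alpha/f_*)$ is convex, so $\{f_\alpha<f_*\}$ is an interval. The two densities have the same mass and mean. Hence either they coincide, or this interval has endpoints $0<\zeta_1<\zeta_2<\infty$. In the latter case $\int(\zeta-\zeta_1)(\zeta-\zeta_2)(f_\alpha-f_*)\ge0$, which proves the claim.

\emph{Step 2: stability.} There are $\epsilon\in(0,1)$, $t_1,C_2\ge1$ and $\ell_1\in[\frac12,1)$, depending only on $\sigma$ and $\kappa'$, with the following property. Let $t\ge t_1$ and $\ell\in[\ell_1,1]$. Let $H$ be the distribution function of a finite measure on $(0,\infty)$, with $|H-G|\le\epsilon(1+G)$. Then the normalization of $(\ell-\zeta/t)_+e^{-\zeta}dH$ has mean at most $C_2$, and squared mean at most $\kappa'$ times its variance.

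To see this, take any sequence with $\epsilon\to0$, $t\to\infty$, $\ell\to1$, and pass to a subsequence on which $t(1-\ell)\to\alpha$. For $i=0,1,2$, put $\psi_i(\zeta)=(\ell-\zeta/t)_+\zeta^ie^{-\zeta}$. By dominated convergence, the moments $\int\psi_i\,dH=-\int\psi_i'H\,d\zeta$ converge to those of $e^{-\zeta}dG_\alpha$. The assertion now follows from Step~1 and $\kappa'>\kappa_*$.

Fix $t_2\ge t_1$ with $C_2/t_2\le\bar h(\kappa')\ell_1$. Taking $H=G$ and $\ell=1$, and applying Proposition~\ref{pr:safe}(b), we obtain (a) for $t\ge t_2$.

\emph{Step 3: the random measure.} Condition on $\lambda_k=\ell$. Up to their order, the smaller eigenvalues are $n-k$ independent samples from $\sigma$ conditioned on $(0,\ell)$. The sum
\[
M(z)=\sum_{i>k}\xi_i^2\,\mathbf 1\{\lambda_i\ge\ell-z\}
\]
has mean $\bar M(z)=(n-k)\sigma[\ell-z,\ell]/\sigma(0,\ell]$ and variance at most $3\bar M(z)$. Apply Chebyshev's inequality, with relative error $\epsilon/8$, at $z=\ell$ and at points where $\bar M=\frac14\epsilon B(1+\epsilon/8)^i$, $i=0,1,\dots$. For large $n$ the failure probabilities add up to $O(\epsilon^{-4}/B)$. By the monotonicity of $M$ and $\bar M$, we can thus choose $B=B(\epsilon,\eta)\ge1$ so that, with probability at least $1-\eta/2$,
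\[
|M(z)-\bar M(z)|\le\epsilon\,(B+\bar M(z))\quad\text{for all }z\ge0 .
\]
Let $\mathcal E_k$ be the event that this holds and that $\lambda_k\ge\ell_1$. It has the required probability, because $\lambda_k\to1$ in probability.

Assume $\mathcal E_k$ and let $t\ge t_2$. If $\bar M(1/t)\ge B$, Step~2 applies to $H(\zeta)=M(\zeta/t)/\bar M(1/t)$. It shows that the part $i>k$ of~\eqref{eq:lower} satisfies $th\le C_2$ and $h^2\le\kappa's^2$. Adding the atom at $\ell$ preserves both inequalities.

If $\bar M(1/t)<B$, then $M(\zeta/t)\le B+2BC_1(1+\zeta)^3$. With $z_i=\ell-\lambda_i$, integration by parts gives
\[
\sum_{i>k}\xi_i^2(1+tz_i)e^{-tz_i}\le C_3B
\]
for some $C_3=C_3(\sigma)\ge1$. Put $W=2C_3B$. If $\xi_k^2\ge W$, the atom at $\ell$ carries at least half of the mass of~\eqref{eq:lower}, and $th\le1$. By~\eqref{eq:atom}, $h^2\le s^2$.

So the hypotheses of Proposition~\ref{pr:safe}(b) hold, with $\kappa'$, for all $t\ge t_2$. This proves the lemma with $t_\sigma=t_2$.

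\emph{Step 4: the uniform law.} Here (a) holds for all $t\ge0$ by Lemma~\ref{lm:uniform}. For (b), it remains to treat $0\le t\le t_2$. We claim that if $\ell\le1$ is close enough to $1$, and a probability measure $m$ on $(0,\ell]$ is weakly close enough to $2\lambda\,d\lambda$, then $m^t$ is safe at $\ell$ and satisfies $h^2\le3s^2$ for all $t\le t_2$. The inequality follows from Lemma~\ref{lm:uniform} by continuity.

If safety failed, there would be a sequence of counterexamples with $\Phi(\rho,m^t)\le\ell<\rho$, along which $\ell\to1$, $m\to2\lambda\,d\lambda$ and $t$ converges. Since $\Phi\ge4\rho/9$, we may assume that $\rho$ converges too. A limit larger than $1$ contradicts Lemma~\ref{lm:uniform}. If $\rho\to1$, then $\av{u^2}\to\infty$, because $(1-\lambda)^{-2}$ is not integrable at $1$. For every fixed $\beta>0$,
\[
\av u\le\big(\av{\mathbf 1_{[1-\beta,1]}}\av{u^2}\big)^{1/2}+O(1/\beta).
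\]
The limit measure has no atom at $1$, so $\av u^2=o(\av{u^2})$. Hence $\Phi\to\infty$, again a contradiction.

By the law of large numbers, the claim applies to the normalization of $\sum_{i>k}\lambda_i\xi_i^2\delta_{\lambda_i}$, with $\ell=\lambda_k$, on an event of probability tending to one. We intersect $\mathcal E_k$ with this event. The atom at $\lambda_k$ can be added by Lemma~\ref{lm:mix} and~\eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Put $T_\sigma=t_\sigma/2$ and apply Lemma~\ref{lm:random} with $\eta/4$ in place of $\eta$. Let $\pi_0=\mathbb P(\xi_1^2\ge W)>0$. We have $\rho_0\nu_0=\sum_i\lambda_ie^{2T\lambda_i}\xi_i^2\delta_{\lambda_i}$. Hence, on $\mathcal E_k\cap\{\xi_k^2\ge W\}$, the level $\lambda_k$ is a barrier for $\nu_0$, and $\rho_0>\lambda_k$ because $W>1$.

(i) By Markov's inequality, $\mathbb P(\mathcal E_1\mid A)\ge\frac12$ with probability at least $1-\eta/2$. For such $A$, the hypotheses of Theorem~\ref{th:count} hold with probability at least $\pi_0/2$, since $\xi_1$ is independent of $A$ and the other $\xi_i$. Outside an event of probability $\pi_0/4$ we have $\rho_0\le4ne^{2T}/\pi_0$. As $w_0\ge\lambda_1/\rho_0$, this gives $\log(\rho_0/(\lambda_1w_0))=O(\log n)$.

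The variables $n\sigma[\lambda_1,1]$ and $n\sigma[\lambda_2,1]$ converge jointly in law to the first two points of a Poisson process. By~\eqref{eq:edge}, there is therefore a $c'>0$ such that $g\ge c'n^{-1/\kappa}$ with probability at least $1-\eta/2$. Corollary~\ref{co:limit}(b) and Theorem~\ref{th:count} give (i), with $c=\pi_0/4$.

(ii) By Markov's inequality, with probability at least $1-\eta/2$, at least $K/2$ of the events $\mathcal E_1,\dots,\mathcal E_K$ occur. Reveal $A$ and $(\xi_i)_{i>K}$, and then $\xi_K,\xi_{K-1},\dots,\xi_1$ in this order. The event $\mathcal E_k$ is decided before $\xi_k$ is revealed, so
\[
\prod_{k\le K:\ \mathcal E_k\text{ occurs}}\frac{\mathbf 1\{\xi_k^2<W\}}{1-\pi_0}
\]
has expectation $1$. The probability that at least $K/2$ of the events occur, and that $\xi_k^2<W$ for each of them, is thus at most $(1-\pi_0)^{K/2}$. Choose $K$ so that this is at most $\eta/2$. Then, with probability at least $1-\eta$, the event $\mathcal E_k\cap\{\xi_k^2\ge W\}$ occurs for some $k\le K$. Since $x_0$ is almost surely regular, Theorem~\ref{th:barrier} and Corollary~\ref{co:limit}(a) give (ii).
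\end{proof}

\section{The geometric Newton method with several columns}
\label{sec:block}

We now let $p$ be arbitrary but fixed. For $X\in\mathbb R^{n\times p}$ of full rank, put
\[
G=X^TX,\qquad B=X^TAX,\qquad S=B+\Skew(G^{-1}B),
\]
where $\Sym$ and $\Skew$ denote the symmetric and skew-symmetric parts. Algorithm~1 of~\cite{AIDV09} sets $X_+=X+Z$. The matrix $G^{-1}X^TZ$ is required to be symmetric, and the linearization of $AX-XS$ at $X$, evaluated at $X+Z$, is required to be of the form $X\Omega$ with $\Omega$ skew-symmetric. Equivalently, for some $N\in\mathbb R^{p\times p}$,
\begin{subequations}
\begin{gather}
X_+S-AX_+=XN,\label{eq:sylvester}\\
\Sym N=2B-2\Sym(X^TAX_+),\qquad\Skew(G^{-1}X^TX_+)=0 .\label{eq:closure}
\end{gather}
\end{subequations}

\begin{thrm}\label{th:block}
Let $A$, $\sigma$ and $T$ be as in Theorem~\ref{th:random}. Let $\Xi$ be an independent $n\times p$ standard Gaussian matrix, and let $X_0=rn^{-1/2}e^{TA}\Xi$, where $r>0$ is fixed and $r^2\sigma(\lambda e^{2T\lambda})>1$. There is a $C=C(\sigma,T,r)$ such that the following holds for every fixed $\varepsilon\in(0,\frac12]$ and every fixed $j\ge C\varepsilon^{-1/3}\log(1/\varepsilon)$. With probability tending to one as $n\to\infty$, the iterates $X_1,\dots,X_j$ of the geometric Newton method are defined, and all $p$ Ritz values of $A$ on the column space of $X_j$ exceed $1-\varepsilon$.
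\end{thrm}

\begin{proof}
Let $(\rho_j,\nu_j)$ solve~\eqref{eq:rec}, with $\rho_0\nu_0=\lambda f_0^2\sigma$ and $f_0(\lambda)=re^{T\lambda}$. By Lemma~\ref{lm:random}(a) and Theorem~\ref{th:barrier}, $\rho_j>1$ for all $j$. Then $\rho_j\nu_j=\lambda f_j^2\sigma$, where
\[
f_{j+1}(\lambda)=\frac{2\rho_j}{1+2\beta_j}\,\frac{f_j(\lambda)}{\rho_j-\lambda},\qquad\beta_j=\nu_j\Big(\frac{\rho_j}{\rho_j-\lambda}\Big)>0 .
\]
We show by induction that $v_i^TX_j=n^{-1/2}v_i^T\Xi\,P_j(\lambda_i)$, where the random $p\times p$ matrix function $P_j$ converges to $f_jI$ uniformly on $[0,1]$. All limits are in probability.

This is clear for $j=0$. If it holds for $j$, the law of large numbers gives $G\to\sigma(f_j^2)I$ and $B\to\rho_jI$, and hence $S\to\rho_jI$. Since $\rho_j>1$, equation~\eqref{eq:sylvester} has a unique solution for every $N$, given by $P_{j+1}(\lambda)=P_j(\lambda)N(S-\lambda I)^{-1}$. Then~\eqref{eq:closure} is a square linear system for $N$. Its coefficients converge to those of
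\[
(1+2\beta_j)\Sym N=2\rho_jI,\qquad\frac{\sigma(f_j^2/(\rho_j-\lambda))}{\sigma(f_j^2)}\,\Skew N=0 .
\]
This system is nonsingular. So the step is defined with probability tending to one, and $N\to2\rho_j(1+2\beta_j)^{-1}I$, which completes the induction.

All Ritz values at step $j$ therefore converge to $1-\sigma((1-\lambda)f_j^2)/\sigma(f_j^2)$. Since $f_j$ is positive and nondecreasing,
\[
\sigma\big((1-\lambda)f_j^2\big)\le f_j(\tfrac12)^2+2\sigma\big(\lambda(1-\lambda)f_j^2\big)\le C_\sigma\,\sigma\big(\lambda(1-\lambda)f_j^2\big)
\]
with $C_\sigma$ depending only on $\sigma$. The limit is thus at least $1-C_\sigma\nu_j(1-\lambda)$, and we conclude by Lemma~\ref{lm:count} with $g=0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For one column, Newton's method for Oja's vector field retains a substantial part of the preference of Oja's flow for the principal component. Below a barrier, its spectral measures are mixtures of those of the flow, and the condition that protects the barrier is convex. This gives a sharp gap-independent basin for every matrix $A$ with simple eigenvalues. For the random matrices and initial iterates of Section~\ref{sec:random}, it gives a probability of success that does not vanish with the dimension. The mechanism depends on leaving the iterates unnormalized, since their length is what holds the shift above $\lambda_1$. In this respect the method of~\cite{AIDV09} has an advantage over the Rayleigh quotient iteration. Each step is a linear solve, however, and we make no claim about its cost relative to Krylov methods.

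Several questions remain. We have not shown that the principal basin is the largest one, nor that the iterates in Theorem~\ref{th:random}(ii) converge. The threshold $3$ in Proposition~\ref{pr:safe}(b) cannot be raised, but we have not shown that Theorem~\ref{th:random} fails for $\kappa>3$. The iteration bound is sharp in the worst case and may be pessimistic for typical starts: with $d=s^\beta$, formula~\eqref{eq:expansion} formally becomes the tent map $\beta\mapsto\min(2\beta,2-2\beta)$, which suggests a polylogarithmic count that we have not proved. Finally, for $p\ge2$ the shifts are noncommuting matrices and Lemma~\ref{lm:mix}(b) has no evident analogue, so the limit of the geometric Newton method remains to be determined.

\begin{thebibliography}{ASVM04}
\small

\bibitem[AIDV09]{AIDV09} P.-A. Absil, M. Ishteva, L. De Lathauwer, and S. Van Huffel, \emph{A geometric Newton method for Oja's vector field}, Neural Comput. 21 (2009); arXiv:0804.0989.

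\bibitem[ASVM04]{ASVM04} P.-A. Absil, R. Sepulchre, P. Van Dooren, and R. Mahony, \emph{Cubically convergent iterations for invariant subspace computation}, SIAM J. Matrix Anal. Appl. 26 (2004).

\bibitem[Auc89]{Auc89} G. Auchmuty, \emph{Unconstrained variational principles for eigenvalues of real symmetric matrices}, SIAM J. Math. Anal. 20 (1989).

\bibitem[BS89]{BS89} S. Batterson and J. Smillie, \emph{The dynamics of Rayleigh quotient iteration}, SIAM J. Numer. Anal. 26 (1989).

\bibitem[DS83]{DS83} J. E. Dennis and R. B. Schnabel, \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}, Prentice-Hall, 1983.

\bibitem[GH15]{GH15} D. Garber and E. Hazan, \emph{Fast and simple PCA via convex optimization}, arXiv:1509.05647.

\bibitem[Kim16]{Kim16} Y. Kim, \emph{An unconstrained framework for eigenvalue problems}, arXiv:1611.09707.

\bibitem[KPB61]{KPB61} S. Karlin, F. Proschan, and R. E. Barlow, \emph{Moment inequalities of P\'olya frequency functions}, Pacific J. Math. 11 (1961).

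\bibitem[LV15]{LV15} A. Louis and S. S. Vempala, \emph{Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues}, arXiv:1511.03186.

\bibitem[MT04]{MT04} M. Mongeau and M. Torki, \emph{Computing eigenelements of real symmetric matrices via optimization}, Comput. Optim. Appl. 29 (2004).

\bibitem[Nod71]{Nod71} T. Noda, \emph{Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix}, Numer. Math. 17 (1971).

\bibitem[Not03]{Not03} Y. Notay, \emph{Convergence analysis of inexact Rayleigh quotient iteration}, SIAM J. Matrix Anal. Appl. 24 (2003).

\bibitem[Oja82]{Oja82} E. Oja, \emph{A simplified neuron model as a principal component analyzer}, J. Math. Biol. 15 (1982).

\bibitem[Oja89]{Oja89} E. Oja, \emph{Neural networks, principal components, and subspaces}, Int. J. Neural Syst. 1 (1989).

\bibitem[Par98]{Par98} B. N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, 1998.

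\bibitem[TDS18]{TDS18} R. A. Tapia, J. E. Dennis, and J. P. Sch\"afermeyer, \emph{Inverse, shifted inverse, and Rayleigh quotient iteration as Newton's method}, SIAM Rev. 60 (2018).

\bibitem[YHM94]{YHM94} W.-Y. Yan, U. Helmke, and J. B. Moore, \emph{Global analysis of Oja's flow for neural networks}, IEEE Trans. Neural Networks 5 (1994).

\end{thebibliography}

\end{document}
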